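\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\dproof}{\noindent Proof. \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Mixed generalized Dynkin games with a Borel terminal reward:\\ a nontangential Perron method in the nondegenerate case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bellman and Isaacs variational inequalities with two barriers which arise from mixed generalized Dynkin game/stochastic control problems. The coefficients and the barriers are bounded and Lipschitz, the diffusion is uniformly nondegenerate and the L\'evy measure is finite. The terminal reward $g$ is any Borel function between the barriers. We prove that the terminal value problem is well posed when the terminal condition is read along parabolic cones: the supremum of the viscosity subsolutions whose nontangential upper limit is at most $g$ equals the infimum of the supersolutions whose nontangential lower limit is at least $g$. No convexity is required, and every bounded solution is obtained in this way. In the scalar model of Dumitrescu, Quenez and Sulem, under the above assumptions, this solution is the value function, which they had characterized for lower semicontinuous $g$. We finally show that the cones are optimal. For any wider approach region, and in particular for unrestricted limits, the two envelopes can differ, already for a one-dimensional uncertain volatility equation.
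\end{abstract}

\section{Introduction}

We ask in this paper whether a partial differential equation can determine the value of a control and stopping game whose terminal reward has no regularity. The game is that of Dumitrescu, Quenez and Sulem \cite{DQS}. One player steers a jump diffusion $X^\alpha$ and chooses a stopping time $\tau$. The other chooses a stopping time $\rho$. The payoff is
$$I^\alpha(\tau,\rho):=h_1(\tau,X^\alpha_\tau){\bf 1}_{\tau\le\rho,\,\tau<T}+h_2(\rho,X^\alpha_\rho){\bf 1}_{\rho<\tau}+g(X^\alpha_T){\bf 1}_{\tau=\rho=T}.$$
It is evaluated by the nonlinear expectation $\mathcal E^\alpha$ of a BSDE, and the value function is
\begin{equation}\label{game}
V^g(t,x):=\sup_{\alpha,\tau}\,\inf_\rho\ \mathcal E^{\alpha,t,x}_{t,\tau\wedge\rho}[I^\alpha(\tau,\rho)].
\end{equation}
For a Borel $g$, it is shown in \cite{DQS} that the semicontinuous envelopes of $V^g$ are a subsolution and a supersolution of a Hamilton--Jacobi--Bellman variational inequality (HJBVI). Under further assumptions, $V^g$ is the unique solution if $g$ is Lipschitz, and the minimal supersolution if $g$ is lower semicontinuous. No characterization is given for a general Borel $g$. The difficulty lies in the terminal condition. For instance, the semicontinuous envelopes of $g$ are the same for all indicators of dense sets with dense complement.

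We solve this problem for nondegenerate diffusions. For a bounded function $w$ on $(0,T)\times\R^d$, we define the \emph{nontangential} upper and lower limits by
\begin{equation}\label{nt}
w^\sharp(x):=\sup_{K>0}\ \limsup_{t\uparrow T}\ \sup_{|y-x|\le K\sqrt{T-t}}w(t,y),\qquad w^\flat:=-(-w)^\sharp .
\end{equation}
Our main result (Theorem \ref{main}) is that, for every Borel $g$ between the barriers,
\begin{equation}\label{res}
\sup\{w:\ w\text{ subsolution},\ w^\sharp\le g\}\;=\;\inf\{v:\ v\text{ supersolution},\ v^\flat\ge g\}.
\end{equation}
Here $w$ and $v$ are ordinary viscosity semisolutions, functions of $(t,x)$ only. The terminal inequalities are required at every point, with no exceptional set and no reference measure. The result holds in any dimension, for Isaacs as well as Bellman operators. We assume bounded Lipschitz coefficients and barriers, a uniformly nondegenerate diffusion and a finite L\'evy measure. Degenerate diffusions, unbounded data and infinite L\'evy measures, which \cite{DQS} allows, are not treated.

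Under these assumptions, the function \eqref{res} is equal to $V^g$ in the scalar model of \cite{DQS}. The same is true in any dimension when there are no jumps and the barriers are strictly separated (Theorem \ref{value}). Conversely, every bounded solution of the HJBVI is of the form \eqref{res}, where $g$ is its nontangential limit at the points where that limit exists (Theorem \ref{fatou}). The cones in \eqref{nt} cannot be enlarged: with any wider approach region, \eqref{res} fails for some Borel $g$, already for a one-dimensional uncertain volatility equation (Theorem \ref{sharp}). In particular, the usual terminal condition cannot characterize $V^g$ as an infimum of supersolutions for all Borel rewards.

The proof starts from Borel determinacy, which provides discrete semisolutions that depend on the whole history of the state. The main point is to remove this dependence. Taking the maximum over all histories gives a subsolution, but in general it destroys the terminal condition. We repair this by playing a second game, in which the reward is set to its lowest value at every point where the value of the first game has too large a nontangential limit. A theorem of Fatou type shows that this costs almost nothing, and the maximum over histories in the second game has the right terminal behaviour.

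Section \ref{s2} contains the framework. In Section \ref{s3}, we reduce the equation near time $T$ to monotone operators on grids and prove the theorem of Fatou type. Section \ref{s4} is devoted to dynamic programming for these operators. In Section \ref{s5}, we prove the comparison principle, the equality \eqref{res} and the characterization of $V^g$. Section \ref{s6} gives the representation of bounded solutions and the optimality of the cones. Two classical facts are proved in the Appendix.

\paragraph{Related literature on discontinuous data and Borel games.}
The weak dynamic programming principle of Bouchard and Touzi \cite{BT}, extended to nonlinear expectations in \cite{DQS3,DQS}, gives the viscosity property for irregular rewards. Measurable selection gives the strong principle for control problems \cite{ET}. Neither gives uniqueness for Borel data. The uniqueness theorems for Isaacs equations in \cite{FS,BL,Kr} concern continuous data. Semicontinuous data for convex first order equations are treated in \cite{BJ}, and small exceptional boundary sets for fully nonlinear parabolic equations in \cite{VM}.

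In potential theory, an equality such as \eqref{res} is called \emph{resolutivity}. For the Laplacian, bounded Borel functions are resolutive by Brelot's theorem \cite{Bre}, whose proof uses the harmonic measure. With volatility control there is no single such measure, and terminal laws may be singular \cite{FK}. For equations of $p$-Laplace type, resolutivity is known for continuous data, and for semicontinuous data in regular domains \cite{HKM}; see \cite{AP} for recent parabolic results. Fatou theorems for nonlinear elliptic equations go back to \cite{FGMS}. We do not know of an earlier resolutivity theorem for all bounded Borel data and a fully nonlinear second order equation.

We borrow several ideas. The auxiliary game in Lemma \ref{martin} is that of Martin \cite{M98}, see also Maitra and Sudderth \cite{MS}. Discarding the histories on which a claim becomes small is his device for inner regularity. The restarts in Proposition \ref{markov} are used to build subgame optimal strategies, see e.g.\ \cite{FHMP}. Proposition \ref{bross} is a non Markovian relative of Brossard's comparison of Brownian and nontangential limits \cite{Bro}, and its first step is akin to the doubling estimates of \cite{SY}. Theorem \ref{sharp} is in the spirit of Littlewood's theorem on tangential limits \cite{Li}.

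\paragraph{A motivation from mathematical finance.}
In \cite{DQS}, $V^g$ is the largest price of a game option over a family of models. When the log-price has an uncertain volatility, bounded and bounded away from zero, our results determine this price from the pricing equation for all Borel terminal payoffs between the barriers. They also show that upper and lower bounds obtained by comparison can be made arbitrarily close.

\section{Variational inequalities and the mixed game}\label{s2}

Let $T>0$. Let ${\bf A}={\bf A}_1\times{\bf A}_2$ be a product of nonempty compact subsets of Euclidean spaces, with elements $a=(a_1,a_2)$. Let $\nu$ be a \emph{finite} measure on ${\bf E}:=\R^l\setminus\{0\}$. The following conditions hold throughout the paper.

\begin{assumption}\label{H}\rm
\begin{itemize}
\item[(i)] The maps $b(x,a)\in\R^d$, $\sigma(x,a)\in\R^{d\times d'}$ and $\beta(x,a,e)\in\R^d$ are bounded, Borel, and Lipschitz in $(x,a)$ uniformly in $e$. Moreover, $\sigma\sigma^\top\ge\lambda\,{\rm Id}$ for some $\lambda>0$.
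\item[(ii)] The driver $f(a,t,x,y,z,k)$, defined on ${\bf A}\times[0,T]\times\R^d\times\R\times\R^{d'}\times L^2_\nu$, is continuous, and Lipschitz in $(a,x,y,z,k)$ uniformly in $t$. The function $f(a,t,x,0,0,0)$ is bounded, and $k\mapsto f(a,t,x,y,z,k)+\int k\,d\nu$ is nondecreasing.
\item[(iii)] The barriers $h_1\le h_2$ are Lipschitz on $[0,T]\times\R^d$ and bounded in absolute value by a constant $M>0$.
\item[(iv)] The reward $g$ is Borel, and $h_1(T,\cdot)\le g\le h_2(T,\cdot)$.
\end{itemize}
\end{assumption}

The letter $C$ denotes constants which do not depend on $g$, nor on the indices and functions under consideration. For a bounded Borel function $u$ and a smooth function $\varphi$, we set
$$H[u,\varphi](t,x):=\inf_{a_2}\sup_{a_1}\Big\{\tfrac12{\rm tr}(\sigma\sigma^\top D^2\varphi)+b\cdot D\varphi+\int_{\bf E}(k-\beta\cdot D\varphi)\,d\nu+f(a,t,x,u,\sigma^\top D\varphi,k)\Big\}.$$
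The coefficients are evaluated at $(x,a)$, and $k(e):=u(t,x+\beta(x,a,e))-u(t,x)$. The HJBVI on $(0,T)\times\R^d$ is
\begin{equation}\label{VI}
\begin{cases}
h_1\le u\le h_2,\\
\partial_tu+H[u,u]\ge0&\text{where }u>h_1,\\
\partial_tu+H[u,u]\le0&\text{where }u<h_2.
\end{cases}
\end{equation}

\begin{definition}\rm
A \emph{subsolution} is a bounded upper semicontinuous function $w\le h_2$ such that $\partial_t\varphi+H[w,\varphi]\ge0$ at each local maximum point of $w-\varphi$ where $w>h_1$, for all $\varphi\in C^{1,2}$. A \emph{supersolution} is a bounded lower semicontinuous function $v\ge h_1$ such that $\partial_t\varphi+H[v,\varphi]\le0$ at each local minimum point of $v-\varphi$ where $v<h_2$. A \emph{solution} is both.
\end{definition}

For continuous functions, this agrees with the definition by global test functions used in \cite{DQS}. Indeed, $H$ is monotone in the nonlocal term, and a local test function can be modified away from the contact point so as to be uniformly close to the solution.

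\begin{definition}\rm
The \emph{nontangential Perron envelopes} of $g$ are
$$\underline u^g:=\sup\{w:\ w\text{ subsolution},\ w^\sharp\le g\text{ on }\R^d\},\qquad \overline u^g:=\inf\{v:\ v\text{ supersolution},\ v^\flat\ge g\text{ on }\R^d\}.$$
\end{definition}
The two classes are nonempty, since they contain $h_1$ and $h_2$ respectively.

\paragraph{The mixed game.}
Suppose that ${\bf A}_2$ is a single point. Let $W$ be a Brownian motion and $\tilde N$ an independent compensated Poisson measure with intensity $\nu(de)ds$. A control $\alpha$ on $[t,T]$ is an ${\bf A}$-valued process, predictable for the filtration of the increments of the noise after $t$. The state solves
$$dX_s=b(X_s,\alpha_s)ds+\sigma(X_s,\alpha_s)dW_s+\int_{\bf E}\beta(X_{s^-},\alpha_s,e)\tilde N(ds,de),\qquad X_t=x.$$
We denote by $Y^\alpha_{\cdot,s}[\xi]$ the solution of the doubly reflected BSDE with driver $f(\alpha_r,r,X_r,\cdot)$, barriers $h_i(r,X_r)$, terminal time $s$ and terminal value $\xi$ between the barriers. It is well defined in each of the following cases.
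\begin{itemize}
\item[(a)] (The model of \cite{DQS}.) We have $d=d'=1$, one barrier is $C^{1,2}$ with bounded derivatives, and $f(\cdot,k_2)-f(\cdot,k_1)\ge\langle\varpi(\cdot,k_1,k_2),k_2-k_1\rangle_\nu$ for a measurable $\varpi\ge-1$ dominated in absolute value by a fixed element of $L^2_\nu$.
\item[(b)] (The model of \cite{BL}, with one controller.) We have $\nu=0$ and $h_1<h_2$.
\end{itemize}
We set
$$V^g(t,x):=\sup_\alpha Y^\alpha_{t,T}[g(X_T)].$$
In case (a), this is the value \eqref{game}, by \cite{DQS2} and \cite[Section 2]{DQS}.

\section{Preliminary properties}\label{s3}

\subsection{Lipschitz terminal rewards}

The first proposition is classical, and its proof is recalled in the Appendix.

\begin{proposition}\label{classical}
There exists $\gamma>0$ such that the following holds for all $s\in(0,T]$.
\begin{itemize}
\item[(i)] Let $w$ be a subsolution and $v$ a supersolution on $(0,s)\times\R^d$, respectively upper and lower semicontinuous up to time $s$. Then
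$$w(t,\cdot)-v(t,\cdot)\le e^{\gamma(s-t)}\sup\,(w-v)^+(s,\cdot).$$
Moreover, for $\eps\ge0$, $w\vee h_1$ and $w-\eps e^{\gamma(T-t)}$ are subsolutions, and $v\wedge h_2$ and $v+\eps e^{\gamma(T-t)}$ are supersolutions.
\item[(ii)] If $\phi$ is Lipschitz and $h_1(s,\cdot)\le\phi\le h_2(s,\cdot)$, there is a unique solution, continuous up to time $s$, with terminal value $\phi$. It is denoted by $(t,x)\mapsto S_{t,s}\phi(x)$.
\end{itemize}
\end{proposition}

Near time $T$, only the principal part
$$F(x,X):=\inf_{a_2}\sup_{a_1}\tfrac12{\rm tr}(\sigma\sigma^\top(x,a)X)$$
of the operator matters. For a bounded Lipschitz $\phi$, let $P_\delta\phi$ be the value at time $0$ of the bounded viscosity solution of $\partial_tp+F(x,D^2p)=0$, $p(\delta,\cdot)=\phi$. We use two published results. The first is the representation of Fleming and Souganidis \cite[Theorem 2.6]{FS}:
\begin{equation}\label{FS}
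P_\delta\phi(x)=\sup_{\mathfrak a}\inf_{\alpha_2}\E[\phi(Z_\delta)],\qquad Z_s=x+\int_0^s\sigma\big(Z_r,\mathfrak a(\alpha_2)_r,\alpha_{2,r}\big)dW_r .
\end{equation}
Here $\alpha_2$ runs over the ${\bf A}_2$-valued controls and $\mathfrak a$ over the nonanticipative strategies with values in ${\bf A}_1$. The second is the gradient estimate for uniformly parabolic Isaacs equations with Lipschitz coefficients (see \cite{Wa} and \cite{PP}):
\begin{equation}\label{grad}
\Lip(P_\delta\phi)\le C\|\phi\|_\infty/\sqrt\delta,\qquad 0<\delta\le T.
\end{equation}

\begin{lemma}[Reduction to the principal part]\label{short}
Let $\phi$ be Lipschitz with $|\phi|\le M$, and let $t<s$. Let $w$ and $v$ be as in Proposition \ref{classical}.
\begin{itemize}
\item[(i)] If $\phi\ge(w\vee h_1)(s,\cdot)$, then $w(t,\cdot)\le P_{s-t}\phi+C\sqrt{s-t}$.
\item[(ii)] If $\phi\le(v\wedge h_2)(s,\cdot)$, then $v(t,\cdot)\ge P_{s-t}\phi-C\sqrt{s-t}$.
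\end{itemize}
In particular, $|S_{t,s}\phi-P_{s-t}\phi|\le C\sqrt{s-t}$ when $\phi$ lies between the barriers.
\end{lemma}

\dproof
Set $\bar p(t,\cdot):=P_{s-t}\phi+C_1\sqrt{s-t}$. By \eqref{FS} and the Lipschitz property of $h_1$, we have $\bar p\ge h_1$ if $C_1$ is large. Note that $|H[u,\varphi]-F(x,D^2\varphi)|\le C(1+|D\varphi|)$ whenever $|u|\le M$.

Let $\varphi$ touch $\bar p\wedge h_2$ from below at a point where $\bar p<h_2$. By \eqref{grad}, $|D\varphi|\le C/\sqrt{s-t}$ at this point. Hence
$$\partial_t\varphi+H[\bar p\wedge h_2,\varphi]\le-\frac{C_1}{2\sqrt{s-t}}+\frac C{\sqrt{s-t}}\le0$$
if $C_1$ is large. So $\bar p\wedge h_2$ is a supersolution, and (i) follows from Proposition \ref{classical}. The proof of (ii) is symmetric.
\fproof

\subsection{Operators on grids}

We set
$$r_n:=2^{-n},\qquad t_n:=T-r_n^2,\qquad G_n:=r_n^2\,\mathbb Z^d,\qquad \mathsf P_n:=P_{t_{n+1}-t_n},\qquad \mathsf S_n:=S_{t_n,t_{n+1}}.$$
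All indices are at least $n_0$, where $n_0$ is so large that $t_{n_0}>0$ and $2\sqrt d\,r_{n_0}\le1$. Let $I_n$ be multilinear interpolation on $G_n$. Thus $I_n\phi(x)$ is an average of the values of $\phi$ at points $y\in G_n$ with $|y-x|_\infty\le r_n^2$.

Let $(\phi_n)$ be a uniformly bounded sequence of functions, defined on $G_n$ or on $\R^d$. We set
$$\phi^\sharp(x):=\sup_{K\ge1}\limsup_{n\to\infty}\sup_{|y-x|\le Kr_n}\phi_n(y),\qquad\phi^\flat:=-(-\phi)^\sharp .$$
For functions on the grids, $\phi^\sharp$ is Borel and is not changed by interpolation. For Lipschitz $\phi_n$, we have
\begin{equation}\label{cones}
w(t,\cdot)\le P_{t_{n+1}-t}\,\phi_{n+1}+Cr_n\ \text{ for all large }n\text{ and }t\in[t_n,t_{n+1})\quad\Longrightarrow\quad w^\sharp\le\phi^\sharp .
\end{equation}
Indeed, \eqref{FS} gives $P_\delta\phi(y)\le\sup_{|z-y|\le Kr_n}\phi(z)+C\|\phi\|_\infty/K^2$ for $\delta\le r_n^2$ and all $K$.

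For $x\in G_n$, the \emph{successors} of $x$ are the points of the finite set
$$G_{n+1}(x):=\{y\in G_{n+1}:\ |y-x|\le\sqrt{r_n}\},$$
which contains $x$. Given a function $\phi$ on $G_{n+1}(x)$, we extend it by the value $\phi(x)$ to the rest of $G_{n+1}$. We call the extension $\tilde\phi$ and set
$$D_n\phi(x):=\mathsf P_nI_{n+1}\tilde\phi\,(x).$$
For each pair of controls in \eqref{FS}, the map $\phi\mapsto\E[I_{n+1}\tilde\phi(Z_{t_{n+1}-t_n})]$ is a probability measure $Q$ on $G_{n+1}(x)$. Let $\mathcal Q_n(x)$ be the set of these measures.

\begin{lemma}[Properties of the grid operators]\label{grid}\hfill
\begin{itemize}
\item[(i)] $D_n$ is nondecreasing, $D_n0=0$, and $D_n(\phi+q)=D_n\phi+q$ for constants $q$.
\item[(ii)] If $|\phi|\le M$ on $G_{n+1}$, then $|I_nD_n\phi-\mathsf P_nI_{n+1}\phi|\le Cr_n$ on $\R^d$, and $\phi_n:=D_n\phi$ satisfies
\begin{equation}\label{reg}
|\phi_n(x)-\phi_n(y)|\le C\big(|x-y|/r_n+r_n\big).
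\end{equation}
\item[(iii)] For all $\phi,\psi$ and $\eps>0$, there is $Q\in\mathcal Q_n(x)$ with $Q\phi\ge D_n\phi(x)-\eps$ and $Q\psi\le D_n\psi(x)+\eps$.
\item[(iv)] There is $C_0$ such that $\sum_yQ(y)e^{2|y-x|/r_n}\le C_0$ for all $Q\in\mathcal Q_n(x)$. For all $K,\theta>0$, there is $\kappa(K,\theta)>0$ such that, for $n$ large depending only on $K$ and $\theta$,
$$Q\{y:|y-z|\le\theta r_n\}\ge\kappa(K,\theta)\qquad\text{whenever }Q\in\mathcal Q_n(x),\ |z-x|\le Kr_n .$$
\end{itemize}
Assertions (i), (iii) and \eqref{reg} also hold for the dual operator $\phi\mapsto-D_n(-\phi)$.
\end{lemma}

\dproof
Assertion (i) follows from \eqref{FS}. For (ii), the process $Z$ moves by more than $\sqrt{r_n}/2$ with probability at most $Cr_n$. Hence $|D_n\phi-\mathsf P_nI_{n+1}\phi|\le Cr_n$ on $G_n$. We conclude by \eqref{grad}, which gives $\Lip(\mathsf P_nI_{n+1}\phi)\le C/r_n$.

For (iii), choose in \eqref{FS} a strategy which is $\eps$-optimal for $\phi$. Then choose a control which is an $\eps$-best reply to it for $\psi$.

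In (iv), the first bound is the exponential estimate for martingales with bounded diffusion coefficient. The second follows from Lemma \ref{ball} by scaling, since $r_n^2\ll r_n\ll\sqrt{r_n}$. For the dual operator, apply (iii) to the pair $(-\psi,-\phi)$.
\fproof

\subsection{A theorem of Fatou type}

A \emph{path} from $(m,x)$ is a finite or infinite sequence $x_m=x,x_{m+1},\dots$ with $x_{n+1}\in G_{n+1}(x_n)$. An infinite path has a limit $x_\infty$, and
\begin{equation}\label{range}
|x_j-x_n|\le C\sqrt{r_n},\qquad n\le j\le\infty .
\end{equation}
A \emph{chain} is a random infinite path $(X_n)$ such that the law of $X_{n+1}$ given the past belongs to $\mathcal Q_n(X_n)$. It need not be Markov. We write $\PP_n$ and $\E_n$ for conditioning on the path up to index $n$. Lemma \ref{grid} (iv) gives
\begin{equation}\label{tight}
\E_n|X_\infty-X_n|\le Cr_n .
\end{equation}
For each uniformly bounded sequence $(\phi_n)$, it follows that
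\begin{equation}\label{easy}
\big(\phi_n(X_n)-\phi^\sharp(X_\infty)\big)^+\to0\quad\text{in probability.}
\end{equation}
To see this, work on the event $\{|X_n-X_\infty|\le Kr_n\}$, let $n\to\infty$, and then let $K\to\infty$. The inequality in the other direction is deeper, because a chain leaves every cone at its own limit point.

\begin{proposition}[From limits along a chain to nontangential limits]\label{bross}
Let $(\phi_n)$ be uniformly bounded functions on $G_n$ satisfying \eqref{reg}. For every chain,
$$\phi^\sharp(X_\infty)\le\limsup_{n\to\infty}\phi_n(X_n)\quad\text{a.s.}$$
\end{proposition}

\dproof
Fix $\theta\in(0,1]$. Fix $K$ so large that $\PP_n(|X_\infty-X_n|>(K-1)r_n)\le1/2$ for all $n$, which is possible by \eqref{tight}.

{\bf Step 1}: There is $C_1$ such that, for $m$ large, $n>m$ and $|y-X_m|\le2Kr_m$,
\begin{equation}\label{carl}
\PP_m(|X_\infty-y|\le5Kr_n)\le C_1\,\PP_m(|X_n-y|\le\theta r_n).
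\end{equation}
Set $p_j:=\PP_m(|X_j-y|\le\theta r_j)$ and $\kappa_0:=\kappa(1,\theta/2)$. Choose $R>5K$ with $C_0e^{5K-R}\le\kappa_0/2$, and set $\kappa_1:=\kappa(R,\theta/2)$. For $m$ large and $j\ge m$, Lemma \ref{grid} (iv) gives
$$p_{j+1}\ge\kappa_0\,p_j,\qquad p_{j+1}\ge\kappa_1\,\PP_m(|X_j-y|\le Rr_j).$$
On the event $\{|X_\infty-y|\le5Kr_n\}$, let $j$ be the last index in $[m,n-1]$ with $|X_j-y|\le Rr_j$. It exists, since $j=m$ has this property. For $j<i<n$, we have $|X_i-X_\infty|\ge(R-5K)r_i$. Hence
$$\Sigma_j:=\sum_{j<i<n}|X_i-X_\infty|/r_i\ \ge\ (R-5K)(n-1-j).$$
On the other hand, for each fixed $j$,
$$\Sigma_j\le\sum_{l>j}\omega_l\,|X_{l+1}-X_l|/r_l,\qquad \omega_l:=\sum_{j<i\le l\wedge(n-1)}r_l/r_i .$$
We have $\omega_l\le2$ and $\sum_l\omega_l=2(n-1-j)$. Lemma \ref{grid} (iv) and Jensen's inequality then give $\E_je^{\Sigma_j}\le C_0^{\,n-1-j}$. By Markov's inequality, the left side of \eqref{carl} is at most
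$$\sum_{j=m}^{n-1}\frac{p_{j+1}}{\kappa_1}\Big(\frac{\kappa_0}2\Big)^{n-1-j}\le\frac{p_n}{\kappa_1}\sum_{j=m}^{n-1}2^{-(n-1-j)}\le\frac{2p_n}{\kappa_1}.$$

{\bf Step 2}: Let $A_n\subset G_n$ be deterministic sets, and let
$$E^*:=\{{\rm dist}(X_\infty,A_n)\le Kr_n\text{ infinitely often}\},\qquad F^*:=\{{\rm dist}(X_n,A_n)\le\theta r_n\text{ infinitely often}\}.$$
We show that $E^*\subset F^*$ a.s. Fix $m$ large, the path up to $m$, and $N>m$. Consider the closed balls $B(y,Kr_n)$ with $n\ge N$, $y\in A_n$ and $|y-X_m|\le2Kr_m$. On $E^*\cap\{|X_\infty-X_m|\le Kr_m\}$, one of them contains $X_\infty$. By Vitali's lemma, there is a disjoint subfamily $B_i=B(y_i,Kr_{n_i})$ whose fivefold enlargements cover all these balls. By \eqref{carl} and the choice of $K$,
\begin{align*}
\PP_m(E^*)&\le\tfrac12+C_1\sum_i\PP_m(|X_{n_i}-y_i|\le\theta r_{n_i})\\
&\le\tfrac12+2C_1\sum_i\PP_m(|X_{n_i}-y_i|\le\theta r_{n_i},\ X_\infty\in B_i)\\
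&\le\tfrac12+2C_1\,\PP_m\big({\rm dist}(X_n,A_n)\le\theta r_n\text{ for some }n\ge N\big).
\end{align*}
The last inequality holds because the $B_i$ are disjoint. Let $N\to\infty$, and then $m\to\infty$. L\'evy's zero-one law gives ${\bf 1}_{E^*}\le\frac12+2C_1{\bf 1}_{F^*}$ a.s., as required.

{\bf Step 3}: Take $A_n=\{\phi_n>q\}$, for all rational $q$ and $\theta$ and all large integers $K$. If $\phi^\sharp(X_\infty)>q$, then $E^*$ occurs for some $K$. Hence $F^*$ occurs a.s., and \eqref{reg} gives $\limsup\phi_n(X_n)\ge q-C\theta$.
\fproof

\section{Dynamic programming principles on the grids}\label{s4}

In this section, $g$ is any Borel function with $|g|\le M$. If $\pi=(x_m,\dots,x_n)$ is a finite path and $y$ is a successor of $x_n$, then $(\pi,y)$ denotes the extended path.

\subsection{Semisolutions which depend on the history}

\begin{definition}\rm
A \emph{lower certificate} for $g$ from $(m,x)$ is a map $c$ from the finite paths starting at $(m,x)$ to $[-M,M]$ such that
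$$c(\pi)\le D_n[c(\pi,\cdot)](x_n)\quad\text{for all }\pi=(x_m,\dots,x_n),\qquad\liminf_{n\to\infty}c(x_m,\dots,x_n)\le g(x_\infty)$$
for every infinite path. An \emph{upper certificate} satisfies the reverse inequalities, with $\limsup$ in place of $\liminf$. We denote by $U^g_m(x)$ the supremum of the initial values $c(x)$ of the lower certificates.
\end{definition}

The constants $-M$ and $M$ are respectively a lower and an upper certificate.

\begin{lemma}[Dynamic programming and determinacy]\label{martin}\hfill
\begin{itemize}
\item[(i)] We have $U^g_m=D_mU^g_{m+1}$, and every lower certificate satisfies $c(x_m,\dots,x_n)\le U^g_n(x_n)$.
\item[(ii)] $U^g_m(x)$ is also the infimum of the initial values of the upper certificates from $(m,x)$.
\end{itemize}
\end{lemma}

\dproof
The restriction of a lower certificate to the extensions of a given path is a lower certificate from the end of that path. Conversely, lower certificates from the successors of $x$ can be glued into one from $x$, whose initial value is $D_m$ applied to their initial values. This proves (i).

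Let $\eps>0$, and fix $\eps_n>0$ with $\sum\eps_n=\eps$. Let $c$ and $c'$ be a lower and an upper certificate. Define a chain by applying Lemma \ref{grid} (iii) at each $\pi=(x_m,\dots,x_n)$ to $c(\pi,\cdot)$ and $c'(\pi,\cdot)$, with error $\eps_n$. Up to these errors, $c$ is a bounded submartingale and $c'$ a bounded supermartingale along the chain. Both converge a.s., and $\lim c\le g(X_\infty)\le\lim c'$. Hence $c(x)\le c'(x)+2\eps$, which gives one inequality in (ii).

For the other, we may suppose $U^g_m(x)<M$. Let $U^g_m(x)<q_m\le M$, and consider the following game of perfect information, started at $(x_m,q_m)$ with $x_m=x$. At the position $(x_n,q_n)$, player I chooses a map $\phi:G_{n+1}(x_n)\to[-M,M]$ with $D_n\phi(x_n)\ge q_n$. The constant $q_n$ is always such a map. Player II then chooses a successor $x_{n+1}$, and $q_{n+1}:=\phi(x_{n+1})$. Player I wins if $\liminf q_n\le g(x_\infty)$.

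Give the sets of moves the discrete topology. By \eqref{range}, $x_\infty$ depends continuously on the play, so the winning set is Borel. Martin's theorem states that every such game is determined, whatever the sets of moves (\cite{M75}, \cite[Theorem 20.5]{Ke}). A winning strategy for I would define a lower certificate with initial value $q_m$, which is impossible. So II has a winning strategy, which we fix. It never leads to $q_n=-M$, since I would then win by always playing the constant $-M$.

By induction, we attach to each finite path $\pi$ either a finite play which follows this strategy and has path $\pi$, or nothing. In the first case $q(\pi)$ is the last number $q_n$ of the play, and in the second $q(\pi):=M$. The initial position is attached to $(x)$. If nothing is attached to $\pi$, nothing is attached to its extensions. Otherwise, set
$$\psi(y):=\inf\{\phi(y):\ \phi\text{ is a legal next move, to which II answers }y\},\qquad\inf\emptyset:=M .$$
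We claim that $D_n\psi(x_n)\le q(\pi)$. If not, $\phi:=(\psi-\delta)\vee(-M)$ is legal for small $\delta>0$. Let $y$ be the answer of II. Then $\phi(y)>-M$, so $\phi(y)=\psi(y)-\delta$, which contradicts the definition of $\psi(y)$.

If the set defining $\psi(y)$ is nonempty, choose in it a move $\phi$ with $\phi(y)\le\psi(y)+\eps_n$, and attach the prolonged play to $(\pi,y)$. If it is empty, attach nothing. In all cases, $D_n[q(\pi,\cdot)](x_n)\le q(\pi)+\eps_n$. Along an infinite path, either $q$ is eventually equal to $M$, or its values come from a play won by II. Therefore
$$c'(\pi):=M\wedge\Big(q(\pi)+\sum_{j\ge n}\eps_j\Big)$$
is an upper certificate, and $c'(x)\le q_m+\eps$.
\fproof

\subsection{Semisolutions which depend only on the state}

We write $U:=U^g$. The next proposition is the central step of the paper.

\begin{proposition}\label{markov}
Let $m\ge n_0$ and $\eta>0$. There exist functions $\Phi_n,\Psi_n$ on $G_n$, for $n\ge m$, such that
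$$-M\le\Phi_n\le U_n\le\Psi_n\le M,\qquad\Phi_n\le D_n\Phi_{n+1},\qquad\Psi_n\ge D_n\Psi_{n+1},$$
$$\Psi_m-\Phi_m\le4\eta,\qquad\Phi^\sharp\le g\le\Psi^\flat\quad\text{everywhere on }\R^d .$$
\end{proposition}

\dproof
We construct $\Phi$ with $\Phi_m\ge U_m-2\eta$. The same construction for the dual operator and the reward $-g$, whose value is $-U$ by Lemma \ref{martin} (ii), gives $-\Psi$. Introduce the Borel set and the Borel reward
$$\Gamma:=\{U^\sharp\le g+\eta\},\qquad g':=g\,{\bf 1}_\Gamma-M\,{\bf 1}_{\Gamma^c}\le g .$$

{\bf Step 1}: We show that $U^{g'}_m\ge U_m-\eta/2$. Let $c'$ be an upper certificate for $g'$ from $(m,x)$. We assign to each finite path from $(m,x)$ a \emph{current} lower certificate for $g$, started at one of the points of this path. At $(m,x)$, we take one with initial value at least $U_m(x)-\eta/2$. On moving to a successor $y\in G_{n+1}$, we keep the current certificate if its new value is at least $U_{n+1}(y)-\eta$. Otherwise we \emph{restart} with a certificate from $(n+1,y)$ whose initial value is at least $U_{n+1}(y)-\eta/2$. Each restart raises the current value by at least $\eta/2$.

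Define a chain by applying Lemma \ref{grid} (iii), at each path, to the next values of the current certificate and of $c'$. We use errors $\eps_n$ of sum $\eps$. Let $q_n$ be the current value at index $n$, after a possible restart, and let $R_n$ be the number of restarts up to $n$. Both
$$q_n+\sum_{j<n}\eps_j\qquad\text{and}\qquad q_n+\sum_{j<n}\eps_j-\frac\eta2R_n$$
are submartingales. As $q_n$ is bounded, it converges a.s., and $\E R_\infty<\infty$. Thus the current certificate eventually stays the same, and $\lim q_n\le g(X_\infty)$ a.s.

By construction, $U_n(X_n)\le q_n+\eta$. Since $U_n=D_nU_{n+1}$ satisfies \eqref{reg}, Proposition \ref{bross} gives
$$U^\sharp(X_\infty)\le\limsup U_n(X_n)\le g(X_\infty)+\eta\quad\text{a.s.}$$
So $X_\infty\in\Gamma$ a.s. Since $c'$ is a supermartingale up to the errors $\eps_n$, we obtain
$$U_m(x)-\eta/2-\eps\le\E[g(X_\infty)]=\E[g'(X_\infty)]\le c'(x)+\eps .$$
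Lemma \ref{martin} (ii), applied to $g'$, completes the step.

{\bf Step 2}: For each $x\in G_m$, choose a lower certificate $c$ for $g'$ from $(m,x)$ with $c(x)\ge U_m(x)-\eta$. We use the same letter for all of them. They are also lower certificates for $g$. Call a finite path \emph{alive} if $c>-M+\eta$ on all its initial segments, including itself. Set
$$\Phi_n(y):=(-M)\vee\max\{c(\pi)-\eta:\ \pi\text{ alive, starting in }G_m\text{ and ending at }(n,y)\},$$
where the maximum of the empty set is $-\infty$. We have $\Phi_m\ge U_m-2\eta$. By Lemma \ref{martin} (i),
\begin{equation}\label{dom}
\Phi_n\le(-M)\vee(U_n-\eta)\le U_n .
\end{equation}
Let $\pi$ be alive and end at $(n,y)$. For every successor $z$, we have $\Phi_{n+1}(z)\ge c(\pi,z)-\eta$. This is clear if $(\pi,z)$ is alive, and otherwise the right side is at most $-M$. Hence $D_n\Phi_{n+1}(y)\ge c(\pi)-\eta$. It follows that $\Phi_n\le D_n\Phi_{n+1}$.

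{\bf Step 3}: It remains to prove that $\Phi^\sharp(x)\le g(x)$ for every $x$. If $x\in\Gamma$, this follows from \eqref{dom}.

Let $x\notin\Gamma$. We claim that $\Phi_n(y)=-M$ for all large $n$ and all $y$ in a fixed neighbourhood of $x$. If not, there are alive paths whose lengths tend to infinity and whose end points tend to $x$. By \eqref{range}, their starting points lie in a finite set, and each point has finitely many successors. So a subsequence converges coordinatewise to an infinite path, all of whose initial segments are alive. By \eqref{range} again, the limit of this path is $x$. Along it,
$$-M+\eta\le\liminf c\le g'(x)=-M,$$
which is a contradiction.
\fproof

\section{Generalized HJB variational inequalities}\label{s5}

\subsection{A comparison principle}

\begin{theorem}[Nontangential comparison principle]\label{comp}
Suppose that Assumption \ref{H} holds. Let $w$ be a subsolution and $v$ a supersolution of \eqref{VI}. If $w^\sharp\le v^\flat$ on $\R^d$, then $w\le v$ on $(0,T)\times\R^d$.
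\end{theorem}

\dproof
Since $w\le h_2$ and $v\ge h_1$, the inequality $w^\sharp\le v^\flat$ is preserved at each point when we replace $w$ by $w\vee h_1$ and $v$ by $v\wedge h_2$. We may thus suppose that both functions lie between the barriers. For $x\in G_n$, set
\begin{equation}\label{cube}
\phi_n(x):=\sup_{|y-x|_\infty\le r_n^2}w(t_n,y),\qquad\psi_n(x):=\inf_{|y-x|_\infty\le r_n^2}v(t_n,y).
\end{equation}
Then $I_n\phi_n\ge w(t_n,\cdot)$, $I_n\psi_n\le v(t_n,\cdot)$, $\phi^\sharp\le w^\sharp$ and $\psi^\flat\ge v^\flat$.

By Lemma \ref{short}, $w(t_n,\cdot)\le\mathsf P_nI_{n+1}\phi_{n+1}+Cr_n$. Using \eqref{grad} and Lemma \ref{grid} (ii), and arguing in the same way for $v$, we get
$$\phi_n\le D_n\phi_{n+1}+Cr_n,\qquad\psi_n\ge D_n\psi_{n+1}-Cr_n .$$
Fix $x\in G_m$. Lemma \ref{grid} (iii) provides a chain from $(m,x)$ such that
\begin{equation}\label{sand}
\E_n[\phi_{n+1}(X_{n+1})]\ge\phi_n(X_n)-Cr_n,\qquad\E_n[\psi_{n+1}(X_{n+1})]\le\psi_n(X_n)+Cr_n .
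\end{equation}
We sum these inequalities, and apply \eqref{easy} to $\phi$ and to $-\psi$. This gives
\begin{equation}\label{gap}
(\phi_m-\psi_m)(x)\le Cr_m+\E[(\phi^\sharp-\psi^\flat)(X_\infty)]\le Cr_m .
\end{equation}
Hence $w(t_m,\cdot)-v(t_m,\cdot)\le Cr_m$ on $\R^d$. We apply Proposition \ref{classical} (i) with $s=t_m$, and let $m\to\infty$.
\fproof

\subsection{Every Borel reward is resolutive}

We first transfer Proposition \ref{markov} to the operators $\mathsf S_n$.

\begin{lemma}\label{transfer}
There is a constant $C_2$ with the following property. For each $m\ge n_0$, there exist Lipschitz functions $\phi_n,\psi_n$, $n\ge m$, between $h_1(t_n,\cdot)$ and $h_2(t_n,\cdot)$, such that
$$\phi_n\le\mathsf S_n\phi_{n+1}+C_2\sqrt{r_n},\qquad\psi_n\ge\mathsf S_n\psi_{n+1}-C_2\sqrt{r_n},\qquad\psi_m-\phi_m\le4\sqrt{r_m},\qquad\phi^\sharp\le g\le\psi^\flat .$$
\end{lemma}

\dproof
Apply Proposition \ref{markov} with $\eta=\sqrt{r_m}$, and set
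$$\phi_n:=(I_n\Phi_n\vee h_1(t_n,\cdot))\wedge h_2(t_n,\cdot),\qquad\psi_n:=(I_n\Psi_n\vee h_1(t_n,\cdot))\wedge h_2(t_n,\cdot).$$
The last two assertions follow at once, since $g$ lies between the barriers.

By \eqref{range}, the constant $M\wedge(h_2(T,x)+C\sqrt{r_n})$ is an upper certificate from $(n,x)$. Hence $\Phi_n\le U_n\le h_2(t_n,\cdot)+C\sqrt{r_n}$, and so $I_n\Phi_n\le\phi_n+C\sqrt{r_n}$. By Lemmas \ref{grid} (ii) and \ref{short},
$$I_n\Phi_n\le I_nD_n\Phi_{n+1}\le\mathsf P_nI_{n+1}\Phi_{n+1}+Cr_n\le\mathsf P_n\phi_{n+1}+C\sqrt{r_n}\le\mathsf S_n\phi_{n+1}+C\sqrt{r_n}.$$
As $\mathsf S_n\phi_{n+1}\ge h_1(t_n,\cdot)$, the same bound holds for $\phi_n$. The argument for $\psi$ is symmetric.
\fproof

\begin{theorem}[Nontangential resolutivity]\label{main}
Suppose that Assumption \ref{H} holds. Then
$$\underline u^g=\overline u^g=:u^g\quad\text{on }(0,T)\times\R^d,$$
and $u^g$ is a continuous viscosity solution of \eqref{VI}. More precisely, for all $\eps>0$ and $T'<T$, there exist a subsolution $w$ and a supersolution $v$ such that
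$$w^\sharp\le g\le v^\flat\ \text{ on }\R^d,\qquad0\le v-w\le\eps\ \text{ on }(0,T']\times\R^d .$$
\end{theorem}

\dproof
Fix $m$, and take the functions of Lemma \ref{transfer}. For $n\ge m-1$, set
$$e_n:=C_2\sum_{j>n}\sqrt{r_j},\qquad w^n(t,\cdot):=S_{t,t_{n+1}}\phi_{n+1}-e_ne^{\gamma(T-t)} .$$
Each $w^n$ is a continuous subsolution on $(0,t_{n+1})\times\R^d$. Let $w:=w^{m-1}$ for $t<t_m$, and $w:=w^n$ for $t\in[t_n,t_{n+1})$, $n\ge m$. Since $e_{n-1}-e_n=C_2\sqrt{r_n}$, Lemma \ref{transfer} gives $w^{n-1}(t_n,\cdot)\le w^n(t_n,\cdot)$. So $w$ is upper semicontinuous.

We check the subsolution inequality at the times $t_n$. Let $w-\varphi$ have a strict local maximum at a point $(t_n,x)$ where $w>h_1$. For small $\delta>0$, the function $w^n-\varphi-\delta/(t-t_n)$ has a local maximum in $\{t>t_n\}$, at a point which tends to $(t_n,x)$ as $\delta\to0$. At this point,
$$\partial_t\varphi+H[w^n,\varphi]\ge\delta/(t-t_n)^2\ge0,$$
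and we pass to the limit. Thus $w$ is a subsolution. Lemma \ref{short} and \eqref{cones} give $w^\sharp\le\phi^\sharp\le g$.

The functions $\psi_n$ give in the same way a supersolution $v$ with $v^\flat\ge g$. By Theorem \ref{comp}, we have $\underline u^g\le\overline u^g$. For $t<t_m$, we thus get
\begin{equation}\label{squeeze}
S_{t,t_m}\phi_m-C\sqrt{r_m}\le w\le\underline u^g\le\overline u^g\le v\le S_{t,t_m}\psi_m+C\sqrt{r_m}.
\end{equation}
By Proposition \ref{classical} (i), the two ends of \eqref{squeeze} differ by at most $C\sqrt{r_m}$. Letting $m\to\infty$ proves the equality of the envelopes and the last assertion. It also shows that $u^g$ is, on each strip $(0,T']\times\R^d$, a uniform limit of continuous solutions. Hence $u^g$ is a continuous solution.
\fproof

\begin{remark}\rm
The function $u^g$ need not have the nontangential limit $g$ at every point. For the heat equation with barriers $\pm2$, the rewards $0$ and ${\bf 1}_{\{0\}}$ have the same solution, by Theorem \ref{value} below. The pointwise terminal condition is carried by the semisolutions, as in the classical method of Perron.
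\end{remark}

\subsection{The value function}

\begin{theorem}[Characterization of the value function]\label{value}
Suppose that Assumption \ref{H} holds, that ${\bf A}_2$ is a single point, and that we are in case (a) or (b) of Section \ref{s2}. Then $V^g=u^g$ on $(0,T)\times\R^d$. Thus $V^g$ is the only function which lies above all subsolutions $w$ with $w^\sharp\le g$ and below all supersolutions $v$ with $v^\flat\ge g$.
\end{theorem}

\dproof
We use the following known facts; see \cite{DQS2} and \cite[Sections 2, 4 and A.2]{DQS} in case (a), and \cite[Sections 2 and 3]{BL} in case (b). The operators $Y^\alpha$ have the flow property. By comparison and the a priori estimates,
\begin{equation}\label{apriori}
Y^\alpha_{t,s}[\xi]-Y^\alpha_{t,s}[\xi']\le C\|(\xi-\xi')^+\|_{L^2},
\end{equation}
where $t$ is the initial time. For a Lipschitz reward, $Y^\alpha$ is Lipschitz in the initial state, uniformly in $\alpha$. Given the noise up to a deterministic time, $Y^\alpha$ solves the equation restarted from the current state with the shifted control (the splitting property).

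For a Lipschitz reward between the barriers, the value function is a continuous viscosity solution, by \cite[Corollary 4.8 and Theorem 5.5]{DQS} or \cite[Theorem 4.1]{BL}. Proposition \ref{classical} therefore gives
\begin{equation}\label{lipvalue}
\sup_\alpha Y^\alpha_{t,s}[\phi(X_s)]=S_{t,s}\phi(x).
\end{equation}

Fix $t<t_m$ and $x$, and take the functions of Lemma \ref{transfer}. We construct a control $\alpha$. On $[t,t_m]$, it is $\sqrt{r_m}$-optimal in \eqref{lipvalue} for $\phi_m$. For $n\ge m$, divide $\R^d$ into small cubes. For the centre of each cube, choose a control on $[t_n,t_{n+1}]$ which is $\sqrt{r_n}$-optimal for $\phi_{n+1}$, and use it when $X_{t_n}$ belongs to this cube. If the cubes are small enough,
$$\phi_n(X_{t_n})\le Y^\alpha_{t_n,t_{n+1}}[\phi_{n+1}(X_{t_{n+1}})]+C\sqrt{r_n}\quad\text{a.s.}$$
The flow property and \eqref{apriori} then yield, for all $n\ge m$,
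$$S_{t,t_m}\phi_m(x)-C\sqrt{r_m}\le Y^\alpha_{t,t_n}[\phi_n(X_{t_n})]\le Y^\alpha_{t,T}[g(X_T)]+C\big\|\big(\phi_n(X_{t_n})-Y^\alpha_{t_n,T}[g(X_T)]\big)^+\big\|_{L^2}.$$

Since $g$ lies between the barriers, the reflecting processes are continuous. Hence $Y^\alpha_{t_n,T}[g(X_T)]\to g(X_T)$ a.s. Moreover, $\E|X_T-X_{t_n}|\le Cr_n$ and $\phi^\sharp\le g$. As in \eqref{easy}, it follows that $(\phi_n(X_{t_n})-g(X_T))^+\to0$ in probability. All these variables are bounded, so the last norm tends to $0$. We obtain
$$V^g(t,x)\ge S_{t,t_m}\phi_m(x)-C\sqrt{r_m}.$$

Now let $\alpha$ be any control. By the splitting property and \eqref{lipvalue},
$$Y^\alpha_{t_n,t_{n+1}}[\psi_{n+1}(X_{t_{n+1}})]\le\mathsf S_n\psi_{n+1}(X_{t_n})\le\psi_n(X_{t_n})+C_2\sqrt{r_n}\quad\text{a.s.}$$
The same passage to the limit gives $Y^\alpha_{t,T}[g(X_T)]\le S_{t,t_m}\psi_m(x)+C\sqrt{r_m}$. So $V^g$ satisfies the same bounds as $u^g$ in \eqref{squeeze}, and we let $m\to\infty$.
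\fproof

\section{Complementary results}\label{s6}

\subsection{Representation of the bounded solutions}

\begin{theorem}\label{fatou}
Suppose that Assumption \ref{H} holds, and let $u$ be any solution of \eqref{VI} on $(0,T)\times\R^d$. If $g=u^\sharp$ at every point where $u^\sharp=u^\flat$, then $u=u^g$. In particular, $u=u^g$ for the Borel reward $g=u^\sharp$.
\end{theorem}

\dproof
Apply Lemma \ref{short} to the sup-convolutions and inf-convolutions of $u(t_{n+1},\cdot)$. They converge locally uniformly to $u(t_{n+1},\cdot)$. So, by \eqref{FS}, their images under $\mathsf P_n$ have the same pointwise limit. By \eqref{grad}, this limit is $C/r_n$-Lipschitz. Hence $u(t_n,\cdot)$ satisfies \eqref{reg}.

Let $w$ be a subsolution with $w^\sharp\le g$. We repeat the proof of Theorem \ref{comp} with $v=u$. The functions $\psi_n$ of \eqref{cube} now satisfy \eqref{reg}. By \eqref{sand}, $\psi_n(X_n)$ converges a.s. Proposition \ref{bross}, applied to $\psi$ and to $-\psi$, gives $\psi^\sharp(X_\infty)=\psi^\flat(X_\infty)$ a.s.

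Replacing the infimum in the definition of $\psi_n$ by a supremum changes $\psi_n$ by at most $Cr_n$. Lemma \ref{short} and \eqref{cones} thus give $\psi^\flat\le u^\flat\le u^\sharp\le\psi^\sharp$. So $u$ has a nontangential limit at $X_\infty$ a.s., and
$$\phi^\sharp(X_\infty)\le g(X_\infty)=\psi^\flat(X_\infty)\quad\text{a.s.}$$
This is all that is needed in \eqref{gap}, and therefore $w\le u$. Symmetrically, $u\le v$ for every supersolution $v$ with $v^\flat\ge g$. We conclude by Theorem \ref{main}.
\fproof

\subsection{The cones cannot be enlarged}

We consider the uncertain volatility model
\begin{equation}\label{uvm}
d=d'=1,\quad T=2,\quad b=0,\quad f=0,\quad\nu=0,\quad h_2=-h_1=3,\quad\sigma(x,a)=a\in[1,\Lambda].
\end{equation}
Fabes and Kenig \cite{FK} constructed a one-dimensional driftless diffusion, with continuous volatility bounded above and away from zero, whose law at a fixed time is not absolutely continuous. After scaling, this time is $1$, the diffusion starts from $0$, and its volatility takes values in an interval $[1,\Lambda]$. We fix this $\Lambda$.

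Let $\omega:(0,\infty)\to(0,\infty]$ satisfy $\omega(r)/r\to\infty$ as $r\to0$. We denote by $\mathcal V^g_\omega$ the set of supersolutions $v$ such that, for every $x$,
$$\liminf v(t,y)\ge g(x)\qquad\text{as }(t,y)\to(T,x)\text{ with }|y-x|\le\omega(\sqrt{T-t}).$$
The choice $\omega\equiv\infty$ gives the usual terminal condition.

\begin{theorem}[Optimality of the cones]\label{sharp}
In the model \eqref{uvm}, for each $\omega$ as above, there is a Borel reward $g$ with $|g|\le2$ such that
$$\inf_{v\in\mathcal V^g_\omega}v(1,0)>V^g(1,0)=u^g(1,0).$$
In particular, the two Perron envelopes associated with $\omega$ differ.
\end{theorem}

\dproof
Here $P_\delta\phi(x)=\sup_\alpha\E[\phi(x+\int_0^\delta\alpha\,dW)]$. For $|g|\le2$, the barriers play no role in $V^g$, and Theorem \ref{value} gives $u^g=V^g=\sup_\alpha\E[g(X_T)]$. If $v\le3$ is a supersolution, then
\begin{equation}\label{superm}
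v(t,x)\ge\E[v(s,X_s)]\qquad\text{for every control and }t<s<T.
\end{equation}
This follows from Proposition \ref{classical}, by approximating $v(s,\cdot)$ from below by Lipschitz functions. Let $\eps\in(0,1)$ and $\eps_j:=\eps2^{-j}$, $j\ge1$. The constants below depend only on $\Lambda$.

{\bf Step 1}: We construct bounded Lipschitz functions $\chi_j$ and $\psi_j$ such that $\chi_j$ takes values in $[0,1]$, is periodic with period at most $1$, is positive on a set of density at most $\eps_j$, and
\begin{equation}\label{block}
|\psi_j|\le2\chi_j,\qquad P_1\psi_j\le\eps_j,\qquad P_2(\psi_j^+)\ge\kappa>0\quad\text{on }\R .
\end{equation}
The diffusion of Fabes and Kenig belongs at time $1$ to some compact Lebesgue null set with probability $2p>0$. Let $\chi$ be Lipschitz, with values in $[0,1]$, equal to $1$ on this set, and with compact support of very small measure. The solution $P_\delta\chi$ of this convex equation is classical for $\delta>0$, so It\^o's formula gives $P_1\chi(0)\ge2p$. By \eqref{grad}, $P_1\chi\ge p$ on an interval $[0,\theta]$, where $\theta\le1$ does not depend on $\chi$. We take $\chi_j:=\sup_{i\in\mathbb Z}\chi(\cdot-i\theta)$, with the support of $\chi$ of measure at most $\theta\eps_j$. Then $P_1\chi_j\ge p$ everywhere.

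By Lemma \ref{ball}, there is $q\in(0,1)$ such that $\vartheta:=\cos-\,q$ satisfies $P_1\vartheta\le0$. Let $p':=\inf_x\E[\vartheta^+(x+W_1)]>0$, and set $\psi_j(x):=\chi_j(x)\vartheta(x/\rho)$. By scaling,
$$P_{\rho^2}\psi_j\le C\rho\Lip\chi_j,\qquad P_{\rho^2}(\psi_j^+)\ge p'\chi_j-C\rho\Lip\chi_j .$$
For $\rho$ small, the semigroup property gives \eqref{block} with $\kappa=pp'/2$.

{\bf Step 2}: Choose $\delta_j\in(0,1]$ with $\delta_j\Lip\psi_j\le\eps_j$. Given scales $\ell_j>0$, set
$$\Pi_j(x):=\prod_{i<j}\big(1-\chi_i(x/\ell_i)\big),\qquad g_j(x):=\Pi_j(x)\,\psi_j(x/\ell_j),\qquad g:=\sum_{j\ge1}g_j .$$
Then $\sum|g_j|\le2\sum(\Pi_j-\Pi_{j+1})\le2$. With $\ell_0=\delta_0=1$, we choose $\ell_j$ inductively so small that
\begin{equation}\label{scales}
\ell_j\le\delta_{j-1}\ell_{j-1},\qquad j\ell_j\Big(1+\Lip\Pi_j+\Lip\sum_{i<j}g_i\Big)\le\eps_j,\qquad\omega(\delta_j\ell_j)\ge j\ell_j .
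\end{equation}
For any control started at $(1,0)$, replace $\Pi_j(X_T)$ by $\Pi_j(X_{T-\ell_j^2})$ and condition at time $T-\ell_j^2$. By \eqref{block} and \eqref{scales}, this gives $\E[g_j(X_T)]\le C\eps_j$. Hence
\begin{equation}\label{small}
V^g(1,0)\le C\eps .
\end{equation}

{\bf Step 3}: Let $v\in\mathcal V^g_\omega$. We may suppose that $v\le3$. Since $v^\flat\ge g$, we have
$$v(s,y)\ge V^g(s,y)\ge\E[g(y+W_{T-s})].$$
A Gaussian variable with standard deviation at least $\ell_i$ belongs to $\{\chi_i(\cdot/\ell_i)>0\}$ with probability at most $C\eps_i$. So the set
$$\mathcal Z:=\{x:\ \chi_i(x/\ell_i)=0\text{ for all }i\}$$
satisfies $\PP(W_1\notin\mathcal Z)\le C\eps$.

Fix $x\in\mathcal Z$, so that $g_i(x)=0$ and $\Pi_i(x)=1$ for all $i$. Let $s_j:=T-\delta_j^2\ell_j^2$ and $|y-x|\le j\ell_j$. We estimate $\E[g(y+W_{T-s_j})]$. The sum of the terms $i<j$ is $O(\eps_j)$ by \eqref{scales}. The sum of the terms $i>j$ is $O(\eps_j)$, because $\ell_i\le\delta_j\ell_j$. The term $i=j$ is $\psi_j(y/\ell_j)+O(\eps_j)$, by \eqref{scales} and the choice of $\delta_j$. Thus
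$$v(s_j,y)\ge\psi_j(y/\ell_j)-C\eps_j .$$
By \eqref{scales}, the point $(s_j,y)$ also lies in the approach region of $x$, and $g(x)=0$. Therefore
$$v(s_j,y)\ge\psi_j^+(y/\ell_j)-o(1)\qquad\text{as }j\to\infty,\text{ uniformly for }|y-x|\le j\ell_j .$$

Set $s_j':=s_j-2\ell_j^2$. Between $s_j'$ and $s_j$, a controlled process moves by more than $j\ell_j/2$ with probability at most $C/j^2$. So \eqref{superm} and \eqref{block} give
$$\liminf_{j\to\infty}\ \inf_{|y-x|\le j\ell_j/2}v(s_j',y)\ge\kappa\qquad\text{for every }x\in\mathcal Z .$$
Finally, we apply \eqref{superm} between the times $1$ and $s_j'$, with the control $\alpha\equiv1$. We have $|W_{s_j'-1}-W_1|\le j\ell_j/2$ with probability tending to $1$. By Fatou's lemma,
$$v(1,0)\ge\kappa\,\PP(W_1\in\mathcal Z)-3\,\PP(W_1\notin\mathcal Z)\ge\kappa-C\eps .$$
Together with \eqref{small}, this proves the inequality when $\eps$ is small. The lower envelope associated with $\omega$ is at most $\underline u^g=V^g$, which gives the last assertion.
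\fproof

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{classical}}

By Assumption \ref{H} (ii), $H[u,\varphi](t,x)$ is nondecreasing in the values of $u$ at points other than $(t,x)$. It changes by at most $C|q|$ when a constant $q$ is added to $u$. This proves the second part of (i). Moreover, $\nu$ is finite and ${\bf A}$ is compact. So monotonicity and dominated convergence show that the viscosity inequalities extend to the closures of the semijets, and are stable under the usual relaxed limits.

For the first part of (i), let $q:=\sup(w-v)^+(s,\cdot)$, and suppose that the estimate fails at some point. Set $\Theta(x,y):=\eps(1+|x|^2)+j|x-y|^2$. For a small fixed $\eps>0$, the function
$$e^{\gamma(t-s)}\big(w(t,x)-v(t,y)\big)-q-\Theta(x,y)-\eps/t$$
has a maximum which is bounded below by some $\iota>0$, uniformly in $j$. The maximum points $(t,x,y)$ stay in a compact set, and $|x-y|\to0$ as $j\to\infty$. At these points,
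$$\Delta:=w(t,x)-v(t,y)\ge\iota\vee e^{\gamma(s-t)}\Theta .$$
For $j$ large, semicontinuity gives $t<s$. The inequalities $v\ge h_1$ and $w\le h_2$ give $w(t,x)>h_1(t,x)$ and $v(t,y)<h_2(t,y)$.

By maximality, for each $a$ and $e$, the jump of $w$ at $x$ exceeds the jump of $v$ at $y$ by at most
$$e^{\gamma(s-t)}\big[\Theta\big(x+\beta(x,a,e),y+\beta(y,a,e)\big)-\Theta(x,y)\big]\le Ce^{\gamma(s-t)}\Theta .$$
We apply the parabolic maximum principle for semicontinuous functions \cite[Theorem 8.3]{CIL} and subtract the two viscosity inequalities. The Lipschitz properties of the coefficients give
$$\gamma\Delta\le C\big(\Delta+e^{\gamma(s-t)}\Theta+|x-y|\big)\le2C\Delta+C|x-y|,$$
where $C$ does not depend on $\gamma$. This is impossible if $\gamma>2C$ and $j$ is large.

For (ii), let $\phi_\eps$ be a mollification of $\phi$ at scale $\eps$. For $C_\eps$ large, the functions
$$\big(\phi_\eps-C\eps-C_\eps(s-t)\big)\vee h_1\qquad\text{and}\qquad\big(\phi_\eps+C\eps+C_\eps(s-t)\big)\wedge h_2$$
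are respectively a subsolution and a supersolution. At time $s$ they enclose $\phi$, and they converge to it uniformly as $\eps\to0$. Existence then follows from Ishii's version of Perron's method \cite[Section 4]{CIL}. Continuity and uniqueness follow from (i).
\fproof

\subsection{A small ball estimate}

\begin{lemma}\label{ball}
Let $Z$ be a continuous martingale in $\R^d$ with $Z_0=0$ and $d\langle Z\rangle_s=A_sds$, where $\lambda\,{\rm Id}\le A_s\le\lambda'\,{\rm Id}$. For all $K,\theta>0$ and $|z|\le K$, the probability $\PP(|Z_1-z|\le\theta)$ is bounded below by a positive constant which depends only on $d,\lambda,\lambda',K$ and $\theta$.
\end{lemma}

\dproof
Set $\xi_s:=Z_s-sz$ and $q_s:=(\theta^2-|\xi_s|^2)^+$. By It\^o's formula, the drift of $q^3$ is
$$12q\,\xi^\top A\xi-3q^2\,{\rm tr}A+6q^2z\cdot\xi\ \ge\ 12\lambda q(\theta^2-q)-Cq^2\ \ge\ -C'q^3,$$
for constants $C,C'$ depending on the stated parameters. Hence $\theta^6\,\PP(|\xi_1|\le\theta)\ge\E[q_1^3]\ge e^{-C'}\theta^6$.
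\fproof

\end{document}
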